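# POLYNOMIAL INTERPOLATION AND REGRESSION AT SEQUENTIALLY CHOSEN NODES

Claude

*Autonomous unpublished manuscript*

Interpolation at any $k$ fixed nodes of an interval can magnify the data by a factor of order $\log k$. We show that the factor can be kept below an absolute constant if each node may depend on the values seen at earlier nodes. Exactly $k$ values are observed, and all are interpolated. The deterministic rule needs a bound for the data. A randomized rule needs none, and its expected supremum norm error tends to zero for every continuous function observed without noise. In regression with normal errors, the interpolant of the group means then attains the optimal rate for functions with a bounded $r$th derivative, which it cannot do at nodes chosen in advance. On the $d$-dimensional ball, sphere, simplex and cube, for total degree below $k$ and data with a known bound, we obtain the factor $O(d^2\log^{7/2}k)$. For fixed nodes on the ball or the sphere the factor is at least $c_dk^{(d-1)/2}$.

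*Key words and phrases.* Interpolation, Lebesgue constant, Faber's theorem, sequential design, nonparametric regression, supremum norm.

## 1. Introduction

Fabian (1988) proposed a simple way to estimate a regression function $f$ on an interval. Choose $k$ nodes, average repeated observations at each, and pass a polynomial $Y$ of degree less than $k$ through the averages. His basic inequality, in the supremum norm, is

$$\|Y-f\|\le(1+\Lambda_k)e_k(f)+\Lambda_kZ. \tag{1.1}$$

Here $e_k(f)$ is the error of best approximation, $Z$ is the largest error of an average, and $\Lambda_k$ is the Lebesgue constant of the nodes. The factor $\Lambda_k$ separates his bounds from the optimal rates of Ibragimov and Has'minskii (1982) and Stone (1982). He regarded it as the price of so simple an estimate. We ask whether a better design can remove it while the estimate stays the same.

No design fixed in advance can do so. Faber (1914) and Bernstein showed that $\Lambda_k\ge c\log k$ for all nodes, and Erdős (1961) sharpened this to $(2/\pi)\log k-O(1)$. It follows that every array of nodes gives a divergent process for some continuous function. By the Kharshiladze–Lozinskii theorem [Cheney (1982), Chapter 6], the logarithm is present for all linear projections onto the polynomials. Choosing the nodes at random beforehand therefore does not remove it.

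In several variables the obstruction is larger. On the $d$-dimensional sphere and ball, every linear projection has norm at least $c_dk^{(d-1)/2}$ [Daugavet (1974), Sündermann (1984)]. If $N$ is the dimension of the polynomial space, Fekete nodes give the upper bound $N$. Krieg, Pozharska, Ullrich and Ullrich (2024) obtain projections of norm $O(\sqrt N)$ from $2N$ values. Krieg and Ullrich (2026) survey this area.

The known ways around Faber's theorem change the problem in one of two respects. One may let the degree exceed the number of nodes by a fixed proportion [Erdős, Kroó and Szabados (1989)], or give up interpolation for a smoothing operator. The method then no longer reproduces every polynomial in its range. Or one may choose the nodes with full knowledge of $f$. Marcinkiewicz (1937) observed that the best approximant is itself an interpolant. Finding its nodes takes further evaluations, as in the Remes algorithm and its stochastic version by Walk (1987).

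We allow no extra degree and no extra evaluation. The experimenter names a node, sees the value there, names the next node, and must in the end interpolate everything seen. There are three main results.

(i) On an interval, a deterministic rule keeps $\|Y\|$ below an absolute constant for every $k$ and all data in $[-1,1]$. The data may be supplied by an opponent who knows the rule (Theorem 3.6).

(ii) For each $\theta\in(0,1)$ there is a randomized rule on the interval, depending only on $k$ and $\theta$, such that

$$E\|Y-f\|\le C_\theta\bigl(e_{\lceil\theta k\rceil}(f)+EZ\bigr) \tag{1.2}$$

for every bounded Borel $f$ and all independent, identically distributed errors (Theorem 4.3). Without noise, this one interpolation process has $E\|Y-f\|\to0$ for every continuous $f$.

(iii) On the ball, sphere, simplex and cube of any dimension $d$, a deterministic rule keeps $\|Y\|$ below $Cd^2(\log k)^{7/2}$ for all data in $[-1,1]$. It names its nodes in $O(d\log k)$ batches (Theorem 5.4).

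The proofs share one device. We maintain an auxiliary polynomial that fits the data seen so far and contains a large oscillating term. New nodes are placed at or near its zeros. Each correction is then of the size of the data, so corrections add up instead of compounding. The oscillating term uses one degree of freedom. The last node fixes that degree of freedom and costs a factor of 2.

Several ingredients have precedents. Sampling where a function crosses a large sinusoid was studied by Bar-David (1974). Passing an error on to the next sample is the principle of sigma-delta quantization [Daubechies and DeVore (2003)]. Lemmas 3.2 and 3.3 are perturbation estimates of a familiar kind; see Austin and Trefethen (2017). Lemma 5.3 is a variant of the theorem of Elton (1983); see also Rudelson and Vershynin (2006). Its repeated use resembles the iteration of Spencer (1985).

The results have limits. Our constants are large, and for the values of $k$ used in practice our bounds do not improve on Fabian's table of $\Lambda_k$. The nodes are good for the data actually observed, but not for all other data. The rule in (iii) is not shown to be efficiently computable. We do not know whether randomization is necessary in (ii), or whether the logarithms are necessary in (iii).

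Section 2 defines sequential rules and shows how many batches they need. Section 3 proves (i). Section 4 proves (ii) and derives the rates for regression. Section 5 treats several variables.

## 2. Sequential rules

**2.1. Notation.** $K$ is a compact subset of a Euclidean space and $\|\ \|$ is the supremum norm on $K$. For $k\ge2$, $\mathscr P_k$ consists of the restrictions to $K$ of real polynomials of total degree at most $\nu=k-1$. We put $N=\dim\mathscr P_k$ and $e_j(f)=\min_{p\in\mathscr P_j}\|f-p\|$, where $\mathscr P_1$ is the space of constants. $T_\nu$ is the Chebyshev polynomial. The letters $C$ and $c$ denote positive constants, absolute unless a dependence is indicated.

Let $W$ be a subspace of $\mathscr P_k$. A finite set $X$ is *$H$-free in $W$* if every $y\in[-1,1]^X$ is the restriction of some $p\in W$ with $\|p\|\le H$. A set $S$ is *$B$-norming for $W$* if $\|p\|\le B\sup_S|p|$ for all $p\in W$.

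We use Bernstein's inequality: an entire function $u$ of exponential type $a$, bounded on the real line, satisfies $\sup|u'|\le a\sup|u|$ there.

**2.2. Rules.** A *rule* chooses nodes $x_1,\dots,x_N$ in $K$. Each $x_i$ is a function of the values $y_1,\dots,y_{i-1}$ observed at the earlier nodes. The nodes must always determine a unique $Y\in\mathscr P_k$ with $Y(x_i)=y_i$ for all $i$. The *constant* of the rule is

$$\sup\{\|Y\|:\ |y_1|\le1,\dots,|y_N|\le1\}.$$

A rule described only for data in $[-1,1]$ is extended to all data by truncating the values when choosing nodes. A *randomized* rule may also use random numbers that are independent of the errors of observation.

A rule has *$m$ batches* if it always names its nodes in at most $m$ groups, each group being named in full before any of its values is seen. A rule with one batch is a fixed set of nodes, and its constant is the Lebesgue constant. Let $\Lambda_k^*$ be the infimum of the Lebesgue constants on $K$.

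**2.3 LEMMA.** *Suppose the elements of $\mathscr P_k$ that vanish at $x_1,\dots,x_{N-1}$ are the multiples of one $\omega\ne0$. Let $x_N$ maximize $|\omega|$ on $K$. If $P\in\mathscr P_k$ and $P(x_i)=y_i$ for $i<N$, then*

$$\|Y\|\le2\|P\|+|y_N|.$$

PROOF. The unique interpolant is $Y=P+(y_N-P(x_N))\,\omega/\omega(x_N)$. □

**2.4 THEOREM.** *A deterministic rule with $m$ batches and constant $H$ satisfies $(1+H)^m\ge1+\Lambda_k^*$.*

PROOF. Let $X_1,\dots,X_m$ be the batches named when all observed values are 0; some may be empty. Give the rule zeros in the first $i-1$ batches, arbitrary values in $[-1,1]$ on $X_i$, and zeros afterwards. Its output shows that $X_i$ is $H$-free in the space of polynomials vanishing on $X_1\cup\dots\cup X_{i-1}$.

Now take data in $[-1,1]$ on $X_1\cup\dots\cup X_m$. Start from $p_0=0$, and obtain $p_i$ by correcting $p_{i-1}$ on $X_i$ without changing it on the earlier batches. Then $\|p_i\|\le\|p_{i-1}\|+H(1+\|p_{i-1}\|)$. So the interpolant $p_m$ has norm at most $(1+H)^m-1$. □

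**2.5 REMARK.** On an interval, a bounded constant thus requires at least of order $\log\log k$ batches. On a ball or sphere of fixed dimension $d\ge2$, a constant bounded by a power of $\log k$ requires at least of order $\log k/\log\log k$ batches. For these sets the number of batches in Theorem 5.4 is optimal up to a factor of order $\log\log k$.

## 3. A bounded constant on the interval

**3.1. Configurations.** In Sections 3 and 4, $K=[-1,1]$ and $N=k$. Put

$$x(t)=\cos(\pi t/\nu),\qquad t_j=j-\tfrac12,\qquad I_j=[t_j-\tfrac18,\ t_j+\tfrac18].$$

The zeros of $T_\nu$ are $x(t_1),\dots,x(t_\nu)$. A *configuration* is a choice of $\tau_j\in I_j$ for $j=1,\dots,\nu$. Its nodes $x_j=x(\tau_j)$ are indexed by position, not by time of observation.

A configuration is *balanced* if it arises from $(t_j)$ by selecting disjoint blocks of consecutive indices and moving two points of each block by opposite amounts.

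For a configuration define

$$\omega(x)=\prod_{j=1}^\nu(x-x_j),\qquad\Omega(z)=\omega(x(z)),\qquad w(t)=|\Omega(t+\mathrm i)|.$$

The function $\Omega$ is even, entire, of exponential type and $2\nu$-periodic. Its zeros are simple, one in each $I_j$, $j\in\mathbb Z$. We call them all $\tau_j$. By Hadamard's theorem,

$$\Omega(z)=\Omega(0)\prod_{j\ge1}(1-z^2/\tau_j^2). \tag{3.1.1}$$

Write $\langle u\rangle=(1+u^2)^{1/2}$ and $\chi(u)=|u|/\langle u\rangle$.

**3.2 LEMMA.** *For every configuration, all real $s,t$ and all distinct integers $j,a$,*

$$w(t)\le2(1+|t-s|)^{1/2}w(s), \tag{3.2.1}$$

$$|\Omega(t)|\le w(t)\chi(t-\tau_j)\chi(t-\tau_a), \tag{3.2.2}$$

$$|\Omega(t)|\ge\tfrac18w(t)\chi(t-\tau_j)\quad\text{if }t\in I_j. \tag{3.2.3}$$

*For a balanced configuration, $w(t)\le2w(s)$.*

PROOF. By (3.1.1), $|\Omega(t)|/w(t)=\prod_{i\in\mathbb Z}\chi(t-\tau_i)$. This gives (3.2.2). If $t\in I_j$ and $i\ne j$, then $|t-\tau_i|\ge\frac34|i-j|$. Hence

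$$\prod_{i\ne j}\chi(t-\tau_i)\ge\prod_{m\ge1}\Bigl(1+\frac{16}{9m^2}\Bigr)^{-1}=\frac{4\pi/3}{\sinh(4\pi/3)}>\frac18,$$

which is (3.2.3).

Let $s\ne t$ and $F(u)=\log\langle u-t\rangle-\log\langle u-s\rangle$. By (3.1.1), $\log(w(t)/w(s))=\sum_jF(\tau_j)$, summed symmetrically. If $\tau_j=t_j$ for all $j$, then $\Omega$ is a multiple of $\cos\pi z$. Therefore $\sum_jF(t_j)\le\log\coth\pi$.

The function $F$ vanishes at $\pm\infty$ and satisfies $|F|\le\log(1+|t-s|)$. Its only critical points are the two roots of $(u-t)(u-s)=1$. Also, $u/(1+u^2)$ has total variation 2. Thus

$$\int|F'|\le4\log(1+|t-s|),\qquad\int|F''|\le4.$$

It follows that

$$\sum_j|F(\tau_j)-F(t_j)|\le\frac18\sum_j\int_{j-1}^j(|F'|+|F''|)\le\frac12\log(1+|t-s|)+\frac12.$$

Since $e^{1/2}\coth\pi<2$, we obtain (3.2.1).

In a balanced configuration, a block in which $t_j$ moves by $u$ and $t_a$ by $-u$ changes the sum by

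$$\int_0^u\bigl(F'(t_j+v)-F'(t_a-v)\bigr)\,dv.$$

This is at most $\frac18$ of the integral of $|F''|$ over the intervals $[i-1,i]$ of the block. The blocks, with their reflections and translates, do not overlap. So the total change is at most $\frac12$. □

**3.3 LEMMA.** *Let $l_j$ be the Lagrange polynomials, of degree $\nu-1$, of a configuration. For $1\le j,a\le\nu$ with $0<|j-a|\le L$ put*

$$l_{ja}(x)=l_j(x)\frac{x_j-x_a}{x-x_a}.$$

*Then $l_{ja}$ is a polynomial that equals 1 at $x_j$ and vanishes at $x_i$ for $i\notin\{j,a\}$. For $0\le t\le\nu$,*

$$|l_j(x(t))|\le C,\qquad|l_{ja}(x(t))|\le C_L(1+|t-t_j|)^{-3/2}. \tag{3.3.1}$$

PROOF. The first assertion holds because $l_j(x_a)=0$. The function $|x'|$ is concave on $[0,\nu]$, so

$$|x(t)-x(s)|\ge\tfrac12|x'(s)|\,|t-s|\qquad(0\le s,t\le\nu). \tag{3.3.2}$$

By (3.2.3), $|\Omega'(\tau_j)|\ge w(\tau_j)/8$. Using also (3.2.1) and (3.2.2), we get, for any integer $a\ne j$,

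$$|l_j(x(t))|=\frac{|\Omega(t)|\,|x'(\tau_j)|}{|\Omega'(\tau_j)|\,|x(t)-x_j|}\le32\,\frac{(1+|t-\tau_j|)^{1/2}}{\langle t-\tau_j\rangle}\,\chi(t-\tau_a). \tag{3.3.3}$$

This proves the first bound.

The point $\tau_a$ is at least $\frac38$ away from 0 and from $\nu$. By concavity, $|x'(s)|\le(1+\frac83|s-\tau_a|)|x'(\tau_a)|$ on $[0,\nu]$. Hence $|x_j-x_a|\le C_L|x'(\tau_a)|$, and (3.3.2) gives

$$\frac{|x_j-x_a|}{|x(t)-x_a|}\le\frac{2C_L}{|t-\tau_a|}.$$

Multiply this by (3.3.3) to obtain the second bound. □

**3.4 ASSUMPTION.** $J$ is a nonempty subset of $\{1,\dots,\nu\}$. Every index is within $L$ of $J$, and successive elements of $J$ differ by at most $L$. A balanced configuration is given, with $\tau_j=t_j$ for $j\in J$. Its nodes with $j\notin J$ are final, and values $y_j\in[-1,1]$ have been observed there. The points $\tau_j$, $j\in J$, are to be chosen anew in increasing order of $j$, and each choice is followed by a value $y_j\in[-1,1]$.

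We call the indices in $J$ *steered*.

**3.5 LEMMA.** *Under Assumption 3.4 there is a $\beta>0$, depending only on $L$, with the following property. Before each steered choice one can name an interval $I_j'\subset I_j$ of length $\beta$, determined by the earlier nodes and values. If always $\tau_j\in I_j'$, then, whatever the values, there is a $P\in\mathscr P_k$ with*

$$P(x_j)=y_j\quad(j=1,\dots,\nu),\qquad\|P\|\le C_L.$$

PROOF. Let $T=\omega/\max w$, formed from the initial balanced configuration. By Lemma 3.2, $\|T\|\le1$. For $j\in J$, the values of $T(x(t))$ at the two ends of $I_j$ have opposite signs. Their moduli are at least $\frac12\cdot\frac18\chi(\frac18)>\frac1{144}$.

We process the indices outside $J$ first, and then those of $J$ in increasing order. When $j$ is processed, the *current configuration* consists of the final points for $j$ and the earlier indices, and the initial points for the rest. Using this configuration, define $\varphi_j$ as follows.

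- If $j\notin J$, then $\varphi_j=l_{ja}$, where $a$ is a nearest element of $J$.
- If $j\in J$ is not the largest element, then $\varphi_j=l_{ja}$, where $a$ is the next element of $J$.
- If $j=\max J$, then $\varphi_j=l_j$.

In each case $\varphi_j(x_j)=1$, and $\varphi_j$ vanishes at all nodes processed earlier. The bounds (3.3.1) do not depend on the configuration. So there is a $\Gamma\ge1$, depending only on $L$, such that always

$$\sum_j|\varphi_j(x)|\le\Gamma\qquad(x\in K). \tag{3.5.1}$$

Start with $P=288\Gamma T$. When $j$ is processed, replace $P$ by

$$P+c_j\varphi_j,\qquad c_j=y_j-P(x_j).$$

The new $P$ fits all values processed so far. We show by induction that the intervals can be named so that every $|c_j|\le2$.

For $j\notin J$, both $T$ and the earlier $\varphi_i$ vanish at $x_j$. Hence $c_j=y_j$.

Let $j\in J$. By (3.5.1) and the induction hypothesis, $\|P-288\Gamma T\|\le2\Gamma$. Therefore $P(x(t))$ has opposite signs at the ends of $I_j$, and it has a first zero $t^*$ in $I_j$. Since $\|P\|\le290\Gamma$, Bernstein's inequality bounds the derivative of $P(x(t))$ by $290\pi\Gamma$. Put $\beta=1/(290\pi\Gamma)$, and let $I_j'$ be the leftmost closed subinterval of $I_j$ of length $\beta$ that contains $t^*$. Then $|P(x(t))|\le1$ on $I_j'$, so $|c_j|\le2$.

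The final $P$ has norm at most $290\Gamma$. □

**3.6 THEOREM.** *There is an absolute constant $C$ such that, for every $k\ge2$, some deterministic rule on $[-1,1]$ has constant at most $C$.*

PROOF. Apply Lemma 3.5 with $J=\{1,\dots,\nu\}$ and $L=1$, taking $\tau_j$ to be the midpoint of $I_j'$. This gives $k-1$ distinct nodes. Choose the last node by Lemma 2.3. □

## 4. Estimation on the interval

**4.1 ASSUMPTION.** The function $f$ is bounded and Borel on $[-1,1]$. The $i$th value observed is $f$ at the $i$th node plus an error $\varepsilon_i$. $Y$ is the interpolant of the $k$ observed values, and $Z=\max_i|\varepsilon_i|$. A number $\theta\in(0,1)$ is fixed, and $\kappa=\lceil\theta k\rceil$.

**4.2. The rule.** We apply Lemma 3.5 to the residuals from a preliminary fit. Their size is judged from a set of random test nodes.

Fix an integer $D\ge4$ with $\theta(1+1/D)<1-3/D$. If $\nu<D$, use the zeros of $T_k$. Otherwise put $g=\lfloor\nu/D\rfloor$. The indices $iD-2$, $iD-1$ and $iD$, for $i=1,\dots,g$, are reserved. All other indices in $\{1,\dots,\nu\}$ are *pilot* indices.

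*Step 1.* Observe at $x(t_j)$ for each pilot index $j$. Let $q\in\mathscr P_\kappa$ minimize the largest absolute residual at these nodes. From now on write $\eta_j=y_j-q(x_j)$ at every node.

*Step 2.* Independently for $i=1,\dots,g$, draw a *test point* uniformly from $U_i=I_{iD-1}\cup I_{iD}$. If it equals $t_j+u$, with $j\in\{iD-1,iD\}$ and $|u|\le\frac18$, put

$$\tau_j=t_j+u,\qquad\tau_{iD-2}=t_{iD-2}-u,$$

and observe at both nodes. The other element of $\{iD-1,iD\}$ is placed in $J$. The configuration is balanced, and $J$ satisfies Assumption 3.4 with $L=D+1$.

*Step 3.* Put $b=\max_{j\notin J}|\eta_j|$. Apply Lemma 3.5 to the numbers $\eta_j^*$ obtained by truncating $\eta_j/b$ to $[-1,1]$. If $b=0$, put $\eta_j^*=0$. Draw each steered point uniformly from $I_j'$.

*Step 4.* Choose the last node $x_k$ by Lemma 2.3, taking the smallest maximizer.

**4.3 THEOREM.** *Suppose Assumption 4.1 holds.*

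(a) *If the errors are independent and identically distributed, the rule of Section 4.2 satisfies*

$$E\|Y-f\|\le C_\theta\bigl(e_\kappa(f)+EZ\bigr).$$

(b) *For each $\Delta>0$ there is a deterministic rule, depending on $k$, $\theta$ and $\Delta$, such that $\|Y-f\|\le C_\theta\Delta$ whenever $e_\kappa(f)+Z\le\Delta$. Here the errors are arbitrary.*

PROOF. For $\nu<D$ both parts follow from (1.1). Let $\nu\ge D$.

We first show that the pilot nodes are $C_\theta$-norming for $\mathscr P_\kappa$. We use the theorem of Duffin and Schaeffer (1945); see also Boas (1954), Section 10.5. Suppose real numbers $\lambda_j$, $j\in\mathbb Z$, satisfy $|\lambda_j-j|\le a$ and $\lambda_{j+1}-\lambda_j\ge\delta>0$. Then every entire $u$ of exponential type at most $\alpha<\pi$ satisfies

$$\sup_{\mathbb R}|u|\le C(a,\delta,\alpha)\sup_j|u(\lambda_j)|.$$

Extend the set of pilot points $t_j$ by reflection and $2\nu$-periodicity. Its density is $\rho=1-3g/\nu\ge1-3/D$. The number of its points in $[0,t]$ differs from $\rho t$ by at most 7. After multiplication by $\rho$, the set satisfies the hypotheses with absolute $a$ and $\delta$. For $p\in\mathscr P_\kappa$, the function $p(x(z/\rho))$ has type at most

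$$\frac{\pi(\kappa-1)}{\nu\rho}\le\pi\theta\,\frac{1+1/D}{1-3/D}<\pi.$$

This proves the norming property. In particular there are at least $\kappa$ pilot nodes, so $q$ is unique.

Let $p^*$ be a best approximant to $f$ in $\mathscr P_\kappa$. At the pilot nodes $|q-p^*|\le2(e_\kappa(f)+Z)$. Hence, for a constant $C_1$ depending only on $\theta$,

$$\|f-q\|+\max_{j\le k}|\eta_j|\le C_1\bigl(e_\kappa(f)+Z\bigr). \tag{4.3.1}$$

Let $P$ be the polynomial of Lemma 3.5 for the data $\eta_j^*$. Let $l_j$ belong to the final configuration. The polynomial

$$bP+\sum_{j\in J}(\eta_j-b\eta_j^*)\,l_j$$

takes the value $\eta_j$ at $x_j$ for all $j\le\nu$. Also, $Y-q$ is the interpolant of the residuals. Lemmas 2.3, 3.3 and 3.5 therefore give

$$\|Y-q\|\le C_\theta b+C\sum_{j\in J}(|\eta_j|-b)_++|\eta_k|. \tag{4.3.2}$$

For (b), fix the test points, use the midpoints of the intervals $I_j'$, and take $b=C_1\Delta$. By (4.3.1) the sum in (4.3.2) vanishes, and (b) follows.

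For (a), condition on Step 1. The residuals at the $g$ test points are then independent. Let $b_0\le b$ be the largest of their moduli. Let $p_i(u)$ be the probability that the $i$th modulus exceeds $u$, and put $S(u)=\sum_ip_i(u)$. Then

$$\Pr(b_0\le u)=\prod_i(1-p_i(u))\le e^{-S(u)}.$$

Consider the steered index $j\in\{iD-1,iD\}$. Given everything before its choice, $\tau_j$ is uniform on a subinterval of $U_i$ of length $\beta$. Since $U_i$ has length $\frac12$, the density of $\tau_j$ is at most $1/(2\beta)$ times the uniform density on $U_i$. The error at this node is independent of the past and has the same law as the error at a test point. Hence

$$E\bigl[(|\eta_j|-b)_+\mid\text{past}\bigr]\le\frac1{2\beta}\int_{b_0}^\infty p_i(u)\,du.$$

Sum over $i$ and use $Se^{-S}\le1-e^{-S}$. Still conditionally on Step 1,

$$
\begin{aligned}
E\sum_{j\in J}(|\eta_j|-b)_+&\le\frac1{2\beta}\int_0^\infty S(u)e^{-S(u)}\,du\\
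&\le\frac1{2\beta}\int_0^\infty\Pr(b_0>u)\,du=\frac{Eb_0}{2\beta}.
\end{aligned}
$$

Take expectations in (4.3.2) and apply (4.3.1). □

**4.4 REMARK.** Let $f$ be continuous and observed without error, and take $\theta=\frac12$. By (a) and Jackson's theorem, $E\|Y-f\|$ is at most an absolute constant times the modulus of continuity of $f$ at $1/k$. So it tends to zero for every such $f$.

Part (b) fails for $\theta=1$. Let $\mathscr I$ denote interpolation at the nodes that a deterministic rule names when all values are 0. For $\|h\|\le\Delta$, the function $f=h-\mathscr Ih$ has $e_k(f)\le\Delta$ and vanishes at those nodes. So $Y=0$, while $\|f\|\ge(\Lambda_k^*-1)\Delta$ for a suitable $h$.

**4.5. Regression.** Suppose $n$ observations with independent normal $(0,\sigma^2)$ errors are available, where $\sigma>0$. Take $\lfloor n/k\rfloor$ of them at each node and use their average as the observed value. Then $EZ\le C\sigma(k\log k/n)^{1/2}$ for $k\le n$.

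We use Fabian's two classes, moved to $[-1,1]$. The class $B^{(r)}(M)$, $r\ge1$, consists of the functions with $f^{(r-1)}$ absolutely continuous and $|f^{(r)}|\le M$ almost everywhere. The class $A(R,M)$ consists of the functions that are analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and sum of semiaxes $R>1$. In the rest of this section, constants may depend on $r$, $R$, $M$ and $\sigma$.

**4.6 COROLLARY.** *In the setting of Section 4.5, use the rule of Section 4.2 with $\theta=\frac12$. For large $n$,*

$$\sup_{f\in B^{(r)}(M)}E\|Y-f\|\le C\Bigl(\frac{\log n}n\Bigr)^{r/(2r+1)}\quad\text{if }k=\bigl\lceil(n/\log n)^{1/(2r+1)}\bigr\rceil,$$

$$\sup_{f\in A(R,M)}E\|Y-f\|\le C\Bigl(\frac{\log n\,\log\log n}n\Bigr)^{1/2}\quad\text{if }k=\lceil\log n/\log R\rceil.$$

PROOF. In Theorem 4.3(a), use the classical bounds $e_\kappa(f)\le Ck^{-r}$ and $e_\kappa(f)\le CR^{-k/2}$ [Fabian (1988), Section 2.5]. □

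These are the optimal orders mentioned in Section 1. For $B^{(r)}(M)$ the sequential choice is essential. The proof below is Fejér's proof of Faber's theorem, with a weight added.

**4.7 PROPOSITION.** *Fix $k\ge2$ and let the errors be as in Section 4.5. Suppose $k$ nodes and an allocation of at most $n$ observations to them, at least one to each, are chosen before the experiment, possibly at random. Then the interpolant $Y$ of the averages satisfies*

$$\sup_{f\in B^{(r)}(M)}E\|Y-f\|\ge c\,(\log n)^{1/(2r+1)}\Bigl(\frac{\log n}n\Bigr)^{r/(2r+1)},$$

*where $c$ does not depend on $k$ or on the design.*

PROOF. At least half of the nodes receive at most $2n/k$ observations. The errors at those nodes show that the risk is at least $c(k\log k/n)^{1/2}$.

For large $k$ put

$$h(\alpha)=\sum_{m=2r+1}^{k-1}\frac{\cos(k-m)\alpha-\cos(k+m)\alpha}m=\sum_\ell h_\ell\cos\ell\alpha.$$

Since $h(\alpha)=2\sin k\alpha\sum_m m^{-1}\sin m\alpha$, we have $|h|\le C$. Define

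$$g_s(\cos\alpha)=\sin^{2r}\alpha\,\bigl(h(\alpha-s)+h(\alpha+s)\bigr).$$

Thus $g_s=(1-x^2)^rp$ with $\deg p<2k$ and $\|p\|\le C$. The Bernstein inequalities $(1-x^2)^{i/2}|p^{(i)}(x)|\le C_ik^i\|p\|$ give $\|g_s^{(r)}\|\le Ck^r$.

Let $\mathscr I$ be interpolation at any $k$ nodes, and put $u_\ell=(1-x^2)^rT_\ell$. Then

$$\frac1\pi\int_0^\pi(\mathscr Ig_s)(\cos s)\,ds=\sum_\ell\frac{2h_\ell}\pi\int_0^\pi(\mathscr Iu_\ell)(\cos s)\cos\ell s\,ds.$$

The integrals with $\ell>k$ vanish. For $\ell\le k-2r-1$ we have $\mathscr Iu_\ell=u_\ell$, and the integral is at least $c$. So the right-hand side is at least $c\log k$.

Averaging over the design, we find an $s$ with $E\|\mathscr Ig_s-g_s\|\ge c\log k$. Rescale $g_s$ to lie in $B^{(r)}(M)$ and apply Jensen's inequality to the noise. The risk is then at least $ck^{-r}\log k$. For bounded $k$ this bound is trivial.

If $k\le n^{1/(4r+2)}$, the last bound suffices. Otherwise take the geometric mean of the two bounds, with weights $2r/(2r+1)$ and $1/(2r+1)$. □

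## 5. Several variables

**5.1. Notation.** Now $K$ is one of the following sets of dimension $d\ge1$. Each is the union of a family of closed curves $\gamma$, indexed by $b$.

| $K$ | $\gamma(\alpha)$ | range of $b$ | $T$ |
|---|---|---|---|
| unit sphere in $\mathbb R^{d+1}$ | $(\cos\alpha,\ b\sin\alpha)$ | unit sphere in $\mathbb R^d$ | $T_\nu(x_1)$ |
| unit ball in $\mathbb R^d$ | $(\cos\alpha,\ b\sin\alpha)$ | unit ball in $\mathbb R^{d-1}$ | $T_\nu(x_1)$ |
| probability simplex in $\mathbb R^{d+1}$ | $(\cos^2\frac\alpha2,\ b\sin^2\frac\alpha2)$ | probability simplex in $\mathbb R^d$ | $T_\nu(2x_1-1)$ |
| $[-1,1]^d$ | $(\cos\alpha,\ b)$ | $[-1,1]^{d-1}$ | $T_\nu(x_1)$ |

Here $x_1$ is the first coordinate. For $p\in\mathscr P_k$, the function $p\circ\gamma$ is a trigonometric polynomial of degree at most $\nu$. Moreover $T(\gamma(\alpha))=\cos\nu\alpha$.

Define a hyperplane $V_0$ of $\mathscr P_k$ as follows. For the cube it consists of the polynomials without the monomial $x_1^\nu$. For the other sets it consists of the polynomials that vanish at $\gamma(0)=(1,0,\dots,0)$. Put $\lambda=3+\log\nu$.

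**5.2 LEMMA.** *If $Q\in\mathscr P_k$ and $\|Q\|\le1/(2\pi\lambda)$, then the zero set $\mathcal Z$ of $T+Q$ in $K$ is $4\lambda$-norming for $V_0$.*

PROOF. Let $p\in V_0$, $u=p\circ\gamma$ and $\alpha_j=(j-\frac12)\pi/\nu$. Then

$$u(\alpha)=a\cos\nu\alpha+\sum_{j=1}^{2\nu}u(\alpha_j)D_j(\alpha),\qquad D_j(\alpha)=\frac{\sin\nu(\alpha-\alpha_j)}{2\nu\tan\frac12(\alpha-\alpha_j)},$$

where $a$ is the coefficient of $\cos\nu\alpha$ in $u$. If $\alpha$ is at circular distance $\delta$ from $\alpha_j$, then $|D_j(\alpha)|\le\min(1,1/(\nu\delta))$. Hence $\sum_j|D_j|\le\lambda$.

For the cube, $a=0$. For the other sets, $u(0)=0$ gives $|a|\le\lambda\max_j|u(\alpha_j)|$. In all cases

$$\sup|u|\le2\lambda\max_j|u(\alpha_j)|.$$

By the intermediate value theorem, $(T+Q)\circ\gamma$ has a zero within $\nu^{-1}\arcsin\|Q\|\le1/(4\lambda\nu)$ of each $\alpha_j$. Bernstein's inequality gives $|u(\alpha_j)|\le\max_{\mathcal Z}|p|+\|p\|/(4\lambda)$. The curves cover $K$, so $\|p\|\le2\lambda\max_{\mathcal Z}|p|+\frac12\|p\|$. □

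**5.3 LEMMA.** *Let $W\subset\mathscr P_k$ have dimension $s\ge1$, and let the compact set $\mathcal Z\subset K$ be $B$-norming for $W$. Then $\mathcal Z$ contains a set of at least $cs$ points that is $CB(d\log(dk))^{1/2}$-free in $W$.*

PROOF. First we find a finite 2-norming set $S$ for $\mathscr P_k$, by the standard argument with powers [cf. Bloom, Bos, Calvi and Levenberg (2012)]. Put $j=16(d+1)^2k$. Let $S$ be a Fekete set for $\mathscr P_{jk}$, that is, a set of nodes maximizing the modulus of the interpolation determinant. Its Lagrange polynomials have norm 1, so $\|p^j\|\le|S|\max_S|p|^j$ for $p\in\mathscr P_k$. Since $|S|\le(jk)^{d+1}\le2^j$, the set $S$ is 2-norming, and $\log(2|S|)\le Cd\log(dk)$.

If $s\le2176$, one point suffices: take a maximizer on $\mathcal Z$ of the modulus of a nonzero element of $W$. So assume $h=\lceil s/32\rceil\ge69$.

Let $\mu$ be a D-optimal design for $W$ on $\mathcal Z$. Give $W$ the inner product $s\int pq\,d\mu$, with norm $|\cdot|$, and let $v(x)\in W$ represent evaluation at $x$. By the equivalence theorem of Kiefer and Wolfowitz (1960), $|v|\le1$ on $\mathcal Z$, with equality on the support of $\mu$. The norming property gives $|v|\le B$ on $K$.

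For every orthogonal projection $\Pi$ of $W$ we have $s\int|\Pi v|^2d\mu=\operatorname{rank}\Pi$. As in the Dvoretzky–Rogers lemma, we can therefore choose $z_1,\dots,z_h$ in the support of $\mu$ so that the squared distance of $v(z_i)$ from the span of its predecessors is at least $(s-i+1)/s\ge31/32$. The Gram matrix $\Sigma$ of these vectors has unit diagonal, and $\det\Sigma\ge(31/32)^h$.

Let $G$ be a standard normal vector in $W$. Then $E\|G\|\le2B(2\log(2|S|))^{1/2}$. Let $H$ be twice this bound and put

$$\mathcal C=\{(p(z_1),\dots,p(z_h)):\ p\in W,\ \|p\|\le H\}.$$

The set $\mathcal C$ is convex and has probability at least $\frac12$ under the normal law $(0,\Sigma)$. Let $\gamma_h$ be the standard normal law on $\mathbb R^h$. The relative entropy of the former law with respect to $\gamma_h$ is $-\frac12\log\det\Sigma\le h/62$. Restricting both laws to $\mathcal C$ and its complement, we get

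$$\tfrac12\log\frac1{\gamma_h(\mathcal C)}-\log2\le\frac h{62},\qquad\text{so}\qquad\gamma_h(\mathcal C)\ge\tfrac14e^{-h/31}.$$

Under $\gamma_h$, the probability that more than $h/2$ coordinates have modulus below $\frac1{16}$ is at most $2^h16^{-h/2}=2^{-h}\le\frac18e^{-h/31}$. Given the moduli of the coordinates, their signs are uniformly distributed. So there are numbers $a_1,\dots,a_h>0$ with two properties:

- the set $I=\{i:a_i\ge\frac1{16}\}$ has at least $h/2$ elements;
- $(\pm a_1,\dots,\pm a_h)\in\mathcal C$ for a fraction at least $\frac18e^{-h/31}$ of the choices of signs.

Fix the signs outside $I$ so that at least this fraction of the sign patterns on $I$ is still admissible.

We use the lemma of Sauer (1972) and Shelah. If a family of sign patterns on $I$ contains all patterns on no subset with more than $|I|/4$ elements, then its size is at most

$$\sum_{i\le|I|/4}\binom{|I|}i\le2^{|I|}e^{-|I|/8}\le2^{|I|}e^{-h/16}.$$

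For $h\ge69$ we have $e^{-h/16}<\frac18e^{-h/31}$. Hence there is a set $I'\subset I$ with $|I'|>h/8$ on which all sign patterns are admissible. By convexity, the projection of $\mathcal C$ to the coordinates in $I'$ contains $[-\frac1{16},\frac1{16}]^{I'}$. So $\{z_i:i\in I'\}$ is $16H$-free in $W$. □

**5.4 THEOREM.** *Let $K$ be one of the sets of Section 5.1 and let $k\ge2$. There is a deterministic rule with at most $Cd\log k$ batches whose constant is at most*

$$Cd^{3/2}(\log k)^3(\log(dk))^{1/2}\le C'd^2(\log k)^{7/2}.$$

*If $X_0\subset\{T=0\}$ is $H_0$-free in $\mathscr P_k$, the rule can be made to begin with the batch $X_0$. This adds at most $CH_0\log k$ to the constant.*

PROOF. If no $X_0$ is given, take $X_0=\emptyset$ and $H_0=0$. Let $c_0\le1$ be the proportion $c$ in Lemma 5.3, and let $H$ be the bound of that lemma for $B=4\lambda$. Put

$$m=\lceil(2/c_0)\log N\rceil,\qquad A=2\pi\lambda(H_0+mH).$$

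We maintain a polynomial $P=AT+Q$ that fits all values seen. After $X_0$ and $i$ further batches it will satisfy

$$\|Q\|\le H_0+iH. \tag{5.4.1}$$

For $i=0$ this is possible because $T$ vanishes on $X_0$.

Let $V$ be the space of elements of $\mathscr P_k$ that vanish at all nodes named so far. Suppose $\dim V\ge2$ and $i<m$. By (5.4.1) and Lemma 5.2, the zero set of $P$ is $4\lambda$-norming for $W=V\cap V_0$. Also $\dim W\ge\frac12\dim V$. Lemma 5.3 gives a set $X$ of at least $\frac12c_0\dim V$ zeros of $P$ that is $H$-free in $W$. Name $X$ as the next batch.

After the values on $X$ are seen, choose $p\in W$ with these values and with $\|p\|\le H$. Since $P$ vanishes on $X$ and $p$ vanishes at the earlier nodes, $P+p$ fits all the values. So (5.4.1) holds for $i+1$.

Each batch is free in the space $V$ that precedes it, so each node lowers $\dim V$ by exactly one. Each batch after $X_0$ multiplies $\dim V$ by at most $1-c_0/2$. After at most $m$ such batches, $\dim V\le1$. If $\dim V=0$, then $Y=P$. Otherwise choose the last node by Lemma 2.3. In both cases

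$$\|Y\|\le2(A+H_0+mH)+1\le C\lambda(H_0+mH).$$

Finally, $N\le k^{d+1}$ gives $m\le Cd\log k$, and $H\le C\lambda(d\log(dk))^{1/2}$. □

For estimation we need a first batch that also determines a preliminary fit.

**5.5 LEMMA.** *There are $\theta_d\in(0,1)$ and $C_d$ with the following property. For every $k\ge2$, some finite set $X_0\subset\{T=0\}$ is $C_d$-free in $\mathscr P_k$ and 2-norming for $\mathscr P_{\lceil\theta_dk\rceil}$.*

PROOF. Each $K$ is the quotient of a $d$-dimensional sphere or torus by a finite group of sign changes. The quotient maps are:

- for the sphere, the identity;
- for the ball, deletion of the last coordinate of the sphere;
- for the simplex, squaring of all coordinates of the sphere;
- for the cube, $(u_i)\mapsto(\cos u_i)$ on the torus.

Let $\varrho$ be the quotient of the geodesic metric. Bernstein's inequality along geodesics gives

$$|p(x)-p(y)|\le2(\deg p)\,\varrho(x,y)\,\|p\|. \tag{5.5.1}$$

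The curves of Section 5.1 lift to curves of speed at most 1. So every point of $K$ is within $\pi/k$ of $\{T=0\}$.

For $L\ge1$, let $X_0$ be a maximal subset of $\{T=0\}$ whose points are at mutual distances at least $L/k$. Every point of $K$ is within $(L+\pi)/k$ of $X_0$. By (5.5.1), $X_0$ has the required norming property with $\theta_d=1/(4(L+\pi))$. It remains to choose $L$.

Put $j=\lceil k/(d+1)\rceil$ and

$$\psi(\cos\alpha)=\Bigl(\frac{\sin(j\alpha/2)}{j\sin(\alpha/2)}\Bigr)^{2d+2}.$$

Then $\psi$ is a polynomial of degree at most $\nu$. Regard the torus as a subset of a unit sphere, with coordinates $d^{-1/2}(\cos u_i,\sin u_i)$. For $x\in K$, sum $\psi(u\cdot v)$ over the lifts $v$ of $x$. The sum is an invariant polynomial in $u$, and hence defines $\psi_x\in\mathscr P_k$. It satisfies

$$\psi_x(x)\ge1,\qquad0\le\psi_x(y)\le C_d\bigl(1+k\varrho(x,y)\bigr)^{-2d-2}.$$

By comparison of volumes, a ball of radius $iL/k$, $i\ge1$, contains at most $C_di^d$ points of $X_0$. Therefore $\sum_{x\in X_0}\psi_x\le C_d$ on $K$. For $y\in X_0$ we also get $\sum_{x\in X_0\setminus\{y\}}\psi_x(y)\le C_dL^{-2d-2}$.

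Choose $L$, depending only on $d$, so that the last bound is at most $\frac12$. By diagonal dominance, all data in $[-1,1]^{X_0}$ are matched by a combination of the $\psi_x$ with coefficients of modulus at most 2. □

**5.6 THEOREM.** *Let $K$ be one of the sets of Section 5.1, and let $k\ge2$ and $\Delta>0$. There is a deterministic rule, depending on $\Delta$, with at most $Cd\log k$ batches and the following property. If a bounded function $f$ is observed with errors of modulus at most $Z$, and $e_{\lceil\theta_dk\rceil}(f)+Z\le\Delta$, then*

$$\|Y-f\|\le C_d(\log k)^{7/2}\Delta.$$

PROOF. Observe first on the set $X_0$ of Lemma 5.5. Let $q\in\mathscr P_{\lceil\theta_dk\rceil}$ minimize the largest absolute residual there, and let $p^*$ be a best approximant to $f$ in the same space. Then $|q-p^*|\le2\Delta$ on $X_0$, so $\|q-p^*\|\le4\Delta$. Hence $\|f-q\|\le5\Delta$, and every residual from $q$, present or future, has modulus at most $5\Delta$.

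Run the rule of Theorem 5.4, with first batch $X_0$, on the residuals divided by $5\Delta$. Their interpolant is $(Y-q)/(5\Delta)$. □

**5.7 COROLLARY.** *Let $K$ be one of the sets of Section 5.1, and suppose $e_j(f)\le Mj^{-r}$ for all $j\ge1$. Suppose $n$ observations with independent normal $(0,\sigma^2)$ errors are available, and that $r>0$, $M$ and $\sigma$ are known. For large $n$ there is a design in $O(\log n)$ batches for which the interpolant of the group means satisfies*

$$\|Y-f\|\le C(\log n)^{7/2}\Bigl(\frac{\log n}n\Bigr)^{r/(2r+d)}$$

*on an event of probability at least $1-1/n$. The constants depend on $d$, $r$, $M$ and $\sigma$.*

PROOF. Take $k=\lceil(n/\log n)^{1/(2r+d)}\rceil$ and use $\lfloor n/N\rfloor$ observations at each node. Since $N\le C_dk^d$, we have $Z\le C(k^d\log n/n)^{1/2}$ with probability at least $1-1/n$. Apply Theorem 5.6 with $\Delta=C(\log n/n)^{r/(2r+d)}$. □
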